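# A Classification of Optimality-Preserving Operators for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which alternatives to the Bellman operator lead to an optimal policy, without assuming that they preserve the optimal value function. Every such operator that adds the reward to a one-transition bootstrap term has a normal form, consisting of a hidden value $v$ and a nonnegative slack $G$. Under explicit regularity and nondegeneracy assumptions, the operator preserves optimality in all finite discounted problems, at small learning rates, if and only if $\nabla v\ge 0$ and $G_a\,\partial_a v=0$ for every action $a$. When this complementary slackness condition fails, we construct a problem on which the iteration oscillates forever. The classification also yields an infinitely differentiable operator that converges to an exactly optimal policy with a prescribed minimum action gap.

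## 1 Introduction

Value-based reinforcement learning (RL) improves a table of action values by applying an operator repeatedly, and then acts greedily. In $Q$-learning [15] this is the Bellman operator. An agent that only wants a good policy has no need for the Bellman fixed point itself, since any table with optimal greedy actions will serve. A table with large action gaps may serve better, because its greedy actions withstand larger errors [5].

Bellemare et al. [4] used this freedom to design operators that enlarge the action gap, among them a form of Baird's advantage learning [3]. They proved that optimality is preserved if the Bellman target is lowered by at most a fixed fraction, less than one, of the current gap. They also observed that preserving the optimal value function should be unnecessary, and asked whether weaker conditions for optimality exist and whether some operator is maximally efficient.

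Lu, Squillante and Wu [9] took up these questions. They made the fraction a random variable (r.v.) with mean at most one, and they defined optimality preservation without requiring the values to converge to the optimal value function.

Both papers give sufficient conditions for operators that stay between two explicit bounds. Remark 1 of [4] shows by example that neither bound can simply be dropped. This leaves open what the set of optimality-preserving operators is. An operator might summarize the next state by any function of its action values, and it might correct the resulting bias at the current state in any way.

The literature offers several such alternatives. Softmax and mellowmax operators [1] and sparse regularized operators [8] smooth the maximum at the price of a bias. Dynamic policy programming [2] smooths it without bias, but sends suboptimal entries to $-\infty$. Conservative value iteration [6] and Munchausen RL [14] interpolate between these schemes and advantage learning, and their sample complexity is studied in [7]. Ma and Stachurski [10] give conditions under which refactorings of the Bellman equation remain valid. The closest model for our question is the theorem of Ng, Harada and Russell [12] that the policy-preserving reward transformations are the potential-based ones. We know of no corresponding classification of operators.

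Our theoretical results provide one in two steps. We first show, with no regularity assumption, that an operator whose fixed points have optimal greedy actions must encode the optimal value function. We then show that correct fixed points do not suffice. For the iteration to converge at every discount factor, an action may influence the bootstrap value only where its gap is not being pulled back toward zero. This condition is necessary under a nondegeneracy assumption. It is also sufficient, even for stochastic operators and unequal learning rates.

We subsequently apply the classification to particular operators. Advantage learning and dynamic policy programming are the two extreme ways to satisfy the condition. The natural attempt to remove the bias of a soft maximum violates it, and fails at discount $0.99$. Between the two extremes lie operators that are smooth, exactly optimal and convergent.

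## 2 Preliminaries

We consider finite Markov decision processes (MDPs) $(\mathbb X,\mathbb A,\mathbb P,R,\gamma)$. The action set $\mathbb A=\{1,\dots,n\}$, $n\ge2$, is fixed, the rewards $R(x,a)$ are arbitrary real numbers, and $\gamma\in(0,1)$. We write $\mathbb E_{\mathbb P}$ for the expectation over $x'\sim\mathbb P(\cdot\mid x,a)$. The optimal value functions are $V^*$ and $Q^*$, and
$$\Delta(x,a):=V^*(x)-Q^*(x,a)$$
is the true action gap. An action is optimal when its true gap is zero.

The *row* of a table $Q$ at state $x$ is the vector $Q(x):=Q(x,\cdot)\in\mathbb R^n$. For a row $q$, let $\operatorname{gap}_a(q):=\max q-q_a$, and call $a$ *greedy* if $\operatorname{gap}_a(q)=0$. The all-ones vector is $\mathbf 1$ and the coordinate vectors are $e_a$.

An operator $\mathcal T$ and a learning rate $\alpha\in(0,1]$ generate the iteration
$$Q_{k+1}=(1-\alpha)Q_k+\alpha\,\mathcal TQ_k. \tag{1}$$
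As in the theory of [4, 9], the expectations in $\mathcal T$ are exact. The Bellman operator is $\mathcal T_BQ(x,a)=R(x,a)+\gamma\,\mathbb E_{\mathbb P}\max Q(x')$. The robust stochastic operators of [9] are
$$\mathcal T_{\beta_k}Q(x,a)=\mathcal T_BQ(x,a)-\beta_k\operatorname{gap}_a(Q(x)), \tag{2}$$
where the $\beta_k$ are independent nonnegative r.v.s with mean at most one. A constant $\beta_k=\beta<1$ gives advantage learning.

## 3 Optimality-Preserving Operators

In this section we state the normal form, the classification, and the two theorems from which the classification follows. The proofs are in Appendix A.

A *one-transition operator* has the form
$$\mathcal TQ(x,a)=R(x,a)+\mathbb E_{\mathbb P}\,f_a\big(Q(x),Q(x')\big), \tag{3}$$
where the functions $f_a:\mathbb R^n\times\mathbb R^n\to\mathbb R$ are arbitrary. They may depend on $\gamma$ but not otherwise on the MDP. Such an operator has an unbiased estimate from a single transition, so it can replace the target of $Q$-learning. We use the notions of [9].

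**Definition 3.1.** An operator is *optimality-preserving at $(\gamma,\alpha)$* if, for every finite MDP with discount $\gamma$, every $Q_0$ and every $x$, the iterates (1) satisfy the following: $\max Q_k(x)$ converges to a finite limit $\hat V(x)$, and
$$\Delta(x,a)>0\ \Longrightarrow\ \limsup_{k\to\infty} Q_k(x,a)<\hat V(x).$$
It is *gap-increasing* if, in the same generality, $\liminf_k\operatorname{gap}_a(Q_k(x))\ge\Delta(x,a)$.

Nothing is required of the value of $\hat V$. Starting the iteration at a fixed point shows that every optimality-preserving operator has the first property in the following theorem.

**Theorem 3.1 (Normal form).** *Fix $\gamma$ and an operator (3). The following are equivalent.*

1. *In every finite MDP with discount $\gamma$, every greedy action of every fixed point of $\mathcal T$ is optimal.*
2. *There are functions $v:\mathbb R^n\to\mathbb R$ and $G_a:\mathbb R^n\times\mathbb R^n\to[0,\infty)$, with $G_a(q,q')=0$ whenever $a$ is greedy in $q$, such that*
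$$f_a(q,q')=q_a+\gamma v(q')-v(q)+G_a(q,q'). \tag{4}$$

*The pair $(v,G)$ is unique. Every fixed point satisfies $v(Q(x))=V^*(x)$ and $\mathbb E_{\mathbb P}G_a(Q(x),Q(x'))=\Delta(x,a)$.*

Thus an operator cannot dispense with the optimal value function, although it may store it somewhere other than in the largest entry. We call $v$ the *hidden value* and $G$ the *slack*. The Bellman operator has $v=\max$ and $G=\operatorname{gap}$. Advantage learning has $v=\max$ and $G=(1-\beta)\operatorname{gap}$.

From now on a *pair* means a pair $(v,G)$ as in Theorem 3.1. Through (4), one pair defines an operator for every $\gamma$. We say that the pair is *optimality-preserving at rate $\alpha$* if its operator is optimality-preserving at $(\gamma,\alpha)$ for all $\gamma\in(0,1)$.

**Definition 3.2.** A pair is *regular* if $v$ is Lipschitz, $G_a(\cdot,q')$ is Lipschitz uniformly in $q'$, and for all real $t,t'$,
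$$v(q+t\mathbf 1)=v(q)+t,\qquad G_a(q+t\mathbf 1,q'+t'\mathbf 1)=G_a(q,q'). \tag{5}$$
A regular pair is *nondegenerate* if, for every $q'$ and almost every $q$, some direction $\eta\in\mathbb R^n$ satisfies $\nabla_qG_a(q,q')\cdot\eta<0$ for all $a$ with $G_a(q,q')>0$.

Condition (5) says that the operator commutes with potential-based reward shaping, as the Bellman operator does. Nondegeneracy is a constraint qualification in the style of Mangasarian and Fromovitz [11]. It holds with $\eta=-q$ whenever $G_a(\cdot,q')$ is convex, because $G_a(0,q')=0$. It also holds when $G_a$ is a function of $\operatorname{gap}_a$ whose derivative is positive wherever the function is positive. We assume neither convexity nor monotonicity of $v$.

For a regular pair, fix a constant $L\ge1$ such that
$$G_a(q+h,q')\ge G_a(q,q')-L\|h\|_\infty\qquad\text{for all }h\ge0. \tag{6}$$
For the Bellman operator and advantage learning we can take $L=1$.

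**Definition 3.3.** A regular pair is *complementary* if $v$ is nondecreasing in each coordinate and, whenever $G_a(q,q')>0$ for some $q'$, the function $v$ does not depend on coordinate $a$ in a neighborhood of $q$.

Equivalently, for every $q'$ and almost every $q$,
$$\partial_av\ge0,\qquad G_a\ge0,\qquad G_a\,\partial_av=0\qquad(a\in\mathbb A). \tag{7}$$
By (5), $\nabla v$ is then a probability vector, which can be read as the policy that the operator currently evaluates. By Theorem 3.1, $G_a$ is the slack in the Bellman inequality at a fixed point. So (7) has the form of complementary slackness for the linear program of an MDP, imposed at every table.

Our main result is the following.

**Theorem 3.2 (Classification).** *Let $(v,G)$ be regular and nondegenerate, with $v-\max$ bounded. The following are equivalent.*

1. *The pair is optimality-preserving at some rate $\alpha\in(0,1]$.*
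2. *The pair is optimality-preserving at every rate $\alpha\in(0,1/L]$.*
3. *The pair is complementary.*

*When these hold and $\alpha\le1/L$, we have $v(Q_k(x))\to V^*(x)$, and the operator is gap-increasing if and only if $G_a(q,q')\le\operatorname{gap}_a(q)$ for all $a,q,q'$.*

Each direction holds under fewer assumptions and with a stronger conclusion. Call a pair *strict* if, for every $a$ and every $d>0$,
$$\inf\{G_a(q,0):\operatorname{gap}_a(q)\ge d\}>0 .$$
The slack $(1-\beta)\operatorname{gap}$ is strict for $\beta<1$.

**Theorem 3.3 (Oscillation).** *Let $(v,G)$ be regular and nondegenerate but not complementary, and let $\alpha\in(0,1]$. There is $\gamma_0<1$ such that, for every $\gamma\in(\gamma_0,1)$, some finite MDP with discount $\gamma$ has a periodic orbit of (1) on which $\max Q_k(x)$ is nonconstant for some $x$. If the pair is strict, there are also a finite MDP with discount $\gamma$, an initial table and a state at which the unique optimal action is nongreedy infinitely often.*

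The converse extends to stochastic operators. As in [9], individual realizations may leave the admissible region, provided that their mean does not.

**Theorem 3.4 (Convergence).** *Let $(v,G)$ be regular and complementary, with $v-\max$ bounded. Fix a finite MDP, a table $Q_0$ and rates $\alpha(x,a)\in(0,1/L]$. Let*
$$Q_{k+1}(x,a)=Q_k(x,a)+\alpha(x,a)\Big[R(x,a)+\gamma\,\mathbb E_{\mathbb P}v(Q_k(x'))-v(Q_k(x))+\xi_k(x,a)\Big], \tag{8}$$
*where the r.v.s $\xi_k(x,a)$ are integrable and satisfy, almost surely (a.s.),*
$$\xi_k(x,a)\le\mathbb E_{\mathbb P}G_a(Q_k(x),Q_k(x')),\qquad \mathbb E[\xi_k(x,a)\mid\xi_0,\dots,\xi_{k-1}]\ge0. \tag{9}$$
*Then the following hold for all $x$ and $a$.*

1. *$\sum_k\mathbb E\,|v(Q_k(x))-V^*(x)|<\infty$.*
2. *Almost surely, the entries of optimal actions converge to finite limits, $\max Q_k(x)$ converges to a finite limit $\hat V(x)$, and $\limsup_kQ_k(x,a)\le\hat V(x)-\Delta(x,a)/L$. If $G\le\operatorname{gap}$, then $L$ can be replaced by $1$ in this inequality.*
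3. *$\mathbb E\operatorname{gap}_a(Q_k(x))=\alpha(x,a)\sum_{j<k}\big(\Delta(x,a)-\mathbb E\,\xi_j(x,a)\big)+O(1)$ as $k\to\infty$.*

Taking $v=\max$, $G=\operatorname{gap}$, $\alpha=1$ and $\xi_k=(1-\beta_k)\operatorname{gap}$ recovers the convergence theorem of [9] for finite MDPs.

Part 3 identifies the maximally efficient members of this family when efficiency is measured by the expected action gap. That gap is at most $\alpha\Delta k+O(1)$, and every choice of mean-zero $\xi_k$ attains the bound. For fixed means, the remaining freedom in $v$ and in the distribution of $\xi_k$ affects only the bounded term.

For strict pairs we can drop every requirement on the values and ask only for the right policy.

**Corollary 3.5.** *Let $(v,G)$ be regular, nondegenerate and strict. There is a rate $\alpha\in(0,1]$ at which all greedy actions are eventually optimal, in every finite MDP and from every initial table, if and only if $v-\max$ is constant.*

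## 4 Illustrative Results

We now apply the classification to specific operators. All results in this section are analytical.

### 4.1 The hard maximum

If $v=\max$, complementarity is automatic, because an action with positive slack is not greedy. Every regular pair with $v=\max$ therefore preserves optimality at rates $\alpha\le 1/L$, even if its targets exceed the Bellman targets. It is also gap-increasing exactly when
$$\mathcal T_BQ-\operatorname{gap}\ \le\ \mathcal TQ\ \le\ \mathcal T_BQ .$$
The two-sided conditions of [4, 9], with coefficient one, thus describe exactly the gap-increasing pairs with $v=\max$.

### 4.2 Zero slack

If $G=0$, the pair is nondegenerate and (7) reduces to monotonicity of $v$. With $v(q)=\tau\log\sum_ae^{q_a/\tau}$ we obtain the log-sum-exp form of dynamic policy programming [2]. Theorem 3.2 shows that any nondecreasing $v$ satisfying (5), within bounded distance of the maximum, works equally well.

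The Boltzmann-weighted average is not monotone, so its values oscillate in some MDP. This is consistent with the policy guarantees of [2]. When $G=0$, averaging over a periodic orbit shows that every action of that MDP is optimal.

### 4.3 Removing the bias of a soft maximum

Let $v$ be the log-sum-exp function and $\beta<1$. A natural way to keep this bootstrap and remove its bias is to subtract the excess at the current state:
$$\mathcal TQ(x,a)=R(x,a)+\gamma\,\mathbb E_{\mathbb P}v(Q(x'))-\big[v(Q(x))-\max Q(x)\big]-\beta\operatorname{gap}_a(Q(x)).$$
This is the pair $(v,(1-\beta)\operatorname{gap})$, so all its fixed points have optimal greedy actions. Nevertheless, by Corollary 3.5, its greedy policy is wrong infinitely often in some MDP.

The failure occurs at ordinary parameter values. At a row where action $1$ is the only greedy action and $c=\nabla v$, the transfer function of Appendix A.3 is
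$$\Gamma(s)=\frac{s\,c+(1-\beta)e_1}{(1+s)(s+1-\beta)}.$$
Take two actions, $\beta=0.9$, $\alpha=1$, period $N=89$ and a row near a tie, so that $c$ is near $(\tfrac12,\tfrac12)$. Then $|1+s|=1$ and $\|\Gamma(s)\|_1\approx1.16$. The amplification condition (13) therefore holds at $\gamma=0.99$, for every temperature $\tau>0$.

### 4.4 A single discount factor

The classification needs all discount factors. Consider $G=\operatorname{gap}$ and $v(q)=\max q-\epsilon\tanh(\max q-\operatorname{mean}q)$ with $\epsilon>0$. This pair is not complementary. Its operator has Lipschitz constant at most $\gamma+4\epsilon$ in the supremum norm. For $\gamma<1-4\epsilon$ it is a contraction, and by Theorem 3.1 it preserves optimality at that discount.

### 4.5 A smooth operator with a guaranteed gap

Condition (7) suggests using zero slack near the top of a row, and letting $v$ ignore the entries further down. Fix a margin $m>0$ and choose infinitely differentiable functions $\varphi$ and $\chi$ such that:

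- $\varphi=0$ on $(-\infty,-1]$, $\varphi'>0$ on $(-1,\infty)$, and $\varphi(0)=1$;
- $\chi=0$ on $(-\infty,m+1]$, $0<\chi'\le1$ on $(m+1,\infty)$, and $\chi$ is unbounded.

Define the pair by
$$\sum_a\varphi\big(q_a-v(q)\big)=1,\qquad G_a(q,q')=\chi\big(v(q)-q_a\big). \tag{10}$$

**Theorem 4.1.** *The operator of the pair (10) is infinitely differentiable. For every finite MDP, every $Q_0$ and every $\alpha\in(0,1]$, the iterates (1) converge to a finite table in which every suboptimal action has gap greater than $m$. At a state $x$ with a unique optimal action, the entry of that action converges to $V^*(x)$.*

The margin does not depend on the true action gaps. The two ingredients have precedents in sparse maxima [8] and in the clipping of gap-increasing terms [14, 16]. Condition (7) says how they must be matched for the combination to converge to an exactly optimal policy.

## 5 Conclusions

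Bellemare et al. [4] and Lu, Squillante and Wu [9] asked how far an operator may depart from the Bellman operator while preserving optimality. We have shown that every one-transition operator that preserves optimality encodes $V^*$ at its fixed points. Among regular, nondegenerate pairs whose hidden value is within bounded distance of the maximum, complementary slackness is the exact condition for preserving optimality at all discount factors and small learning rates.

Three questions remain. We do not know whether nondegeneracy can be removed from Theorem 3.3. It excludes, for example, slacks that are positive and constant on an open set. For stochastic operators we have proved sufficiency only. Finally, we have not analyzed the sample complexity of the new operators.

## References

[1] K. Asadi and M. L. Littman. An alternative softmax operator for reinforcement learning. *ICML*, 2017.

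[2] M. G. Azar, V. Gómez, and H. J. Kappen. Dynamic policy programming. *Journal of Machine Learning Research*, 13, 2012.

[3] L. C. Baird. *Reinforcement Learning through Gradient Descent*. PhD thesis, Carnegie Mellon University, 1999.

[4] M. G. Bellemare, G. Ostrovski, A. Guez, P. S. Thomas, and R. Munos. Increasing the action gap: New operators for reinforcement learning. *AAAI*, 2016.

[5] A. Farahmand. Action-gap phenomenon in reinforcement learning. *NIPS*, 2011.

[6] T. Kozuno, E. Uchibe, and K. Doya. Theoretical analysis of efficiency and robustness of softmax and gap-increasing operators in reinforcement learning. *AISTATS*, 2019.

[7] T. Kozuno et al. KL-entropy-regularized RL with a generative model is minimax optimal. arXiv:2205.14211, 2022.

[8] K. Lee, S. Choi, and S. Oh. Sparse Markov decision processes with causal sparse Tsallis entropy regularization for reinforcement learning. *IEEE Robotics and Automation Letters*, 3, 2018.

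[9] Y. Lu, M. S. Squillante, and C. W. Wu. A family of robust stochastic operators for reinforcement learning. arXiv:1805.08122, 2018.

[10] Q. Ma and J. Stachurski. Dynamic programming deconstructed: Transformations of the Bellman equation and computational efficiency. arXiv:1811.01940, 2018.

[11] O. L. Mangasarian and S. Fromovitz. The Fritz John necessary optimality conditions in the presence of equality and inequality constraints. *Journal of Mathematical Analysis and Applications*, 17, 1967.

[12] A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.

[13] D. Swaroop and J. K. Hedrick. String stability of interconnected systems. *IEEE Transactions on Automatic Control*, 41, 1996.

[14] N. Vieillard, O. Pietquin, and M. Geist. Munchausen reinforcement learning. *NeurIPS*, 2020.

[15] C. J. C. H. Watkins. *Learning from Delayed Rewards*. PhD thesis, University of Cambridge, 1989.

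[16] Z. Zhang, Y. Gan, and X. Tan. Robust action gap increasing with clipped advantage learning. *AAAI*, 2022.

## A Proofs of Theoretical Results

### A.1 Proof of Theorem 3.1

Assume property 2. Let $Q$ be a fixed point and put $U(x)=v(Q(x))$. By (4),
$$R(x,a)+\gamma\,\mathbb E_{\mathbb P}U(x')-U(x)=-\mathbb E_{\mathbb P}G_a(Q(x),Q(x'))\le0,$$
with equality for greedy $a$. Hence $U$ solves the Bellman optimality equation and $U=V^*$. This proves property 1 and the two identities.

Now assume property 1. A finite kernel $\mathbb P$ and a table $Q$ determine rewards
$$R(x,a)=Q(x,a)-\mathbb E_{\mathbb P}f_a(Q(x),Q(x'))$$
for which $Q$ is a fixed point. Call the resulting MDP, together with $Q$, a *configuration*. Taking disjoint unions of configurations, or adding states that no old state can reach, leaves the optimal values of the old states unchanged.

We claim that, across all configurations, $V^*(x)$ depends only on the row $Q(x)$. Let $x$ and $y$ be states of two configurations with the same row $q$. Take the disjoint union and add two states with row $0$. At these two states every action is greedy, and hence optimal.

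At the first new state, let all actions lead to $x$. Comparing actions $1$ and $2$ gives $f_1(0,q)=f_2(0,q)$. At the second, let action $1$ lead to $y$ and all others to $x$. Then
$$-f_1(0,q)+\gamma V^*(y)=-f_2(0,q)+\gamma V^*(x),$$
so $V^*(y)=V^*(x)$, as claimed.

Every row $q$ occurs in a one-state configuration, so we may define $v(q)$ as this common value. Next consider the configuration in which $x$ has row $q$ and all its actions lead to an absorbing state with row $q'$. There $Q^*(x,a)=q_a-f_a(q,q')+\gamma v(q')$. The function $G_a$ defined by (4) therefore satisfies
$$G_a(q,q')=\Delta(x,a). \tag{11}$$
It is nonnegative, and it vanishes when $a$ is greedy. This proves property 2.

For uniqueness, the first paragraph shows that $v(q)$ must be the optimal value of the one-state configuration with row $q$. Then (4) determines $G$. ∎

### A.2 Proof of Theorem 3.2

Statement 2 implies statement 1, and statement 1 implies statement 3 by Theorem 3.3. Statement 3 implies statement 2, together with $v(Q_k(x))\to V^*(x)$, by Theorem 3.4 applied with $\xi_k(x,a)=\mathbb E_{\mathbb P}G_a(Q_k(x),Q_k(x'))$.

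If $G\le\operatorname{gap}$, part 2 of Theorem 3.4 shows that the operator is gap-increasing. Conversely, start a gap-increasing operator at the fixed point used in (11). This gives $\operatorname{gap}_a(q)\ge\Delta(x,a)=G_a(q,q')$. ∎

### A.3 Proof of Theorem 3.3

We show that a row at which complementarity fails amplifies slow oscillations. We then connect many copies of it in series and feed the output back to the input. Amplification along a chain is the phenomenon known in control theory as string instability [13]. Here the loop must be built from transition probabilities, and it must close exactly for the nonlinear iteration.

**Step 1: a violating row.** There are $p,q^\circ\in\mathbb R^n$ with the following properties, where $g(q):=(G_a(q,p))_a$:

- $v$ and $g$ are differentiable at $q^\circ$, and the nondegeneracy condition holds at $(q^\circ,p)$;
- the vector $c:=\nabla v(q^\circ)$ has a negative entry, or $c_ag_a(q^\circ)\ne0$ for some $a$.

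Indeed, for each $p$ the first property holds at almost every row, by Rademacher's theorem and nondegeneracy. Suppose that the second property failed at all these rows, for every $p$. Then $\nabla v\ge0$ almost everywhere, and $\partial_av=0$ almost everywhere on each open set $\{G_a(\cdot,p)>0\}$. Integrating along almost every coordinate line and using continuity would show that the pair is complementary.

Let $K$ be the Jacobian of $g$ at $q^\circ$, with rows $K_a$. Let $F(q):=g(q)-v(q)\mathbf 1$, whose Jacobian at $q^\circ$ is $J=K-\mathbf 1c^\top$. By (5),
$$c^\top\mathbf 1=1,\qquad K\mathbf 1=0,\qquad J\mathbf 1=-\mathbf 1 .$$
Define the rational vector function $\Gamma$ and the curve $s(\omega)$ by
$$\Gamma(s)^\top:=c^\top(sI-J)^{-1},\qquad s(\omega):=(e^{i\omega}-1)/\alpha .$$
Then $\Gamma(s)^\top\mathbf 1=1/(1+s)$. As $\omega\downarrow0$, we have $|s(\omega)|=\omega/\alpha+O(\omega^2)$ and $\operatorname{Re}s(\omega)=O(\omega^2)$.

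**Step 2: slow oscillations are amplified.** We claim that, for some $\kappa>0$ and all small $\omega>0$,
$$\|\Gamma(s(\omega))\|_1\ge1+\kappa\omega. \tag{12}$$
This is clear if $\Gamma$ has a pole at $0$. Otherwise write $\Gamma(s)=\mu+s\zeta+O(s^2)$, where $\mu$ and $\zeta$ are real and $\mu^\top\mathbf 1=1$. Comparing coefficients in $\Gamma(s)^\top(sI-J)=c^\top$ gives
$$-\mu^\top J=c^\top,\qquad \mu^\top=\zeta^\top J .$$
The first identity is equivalent to $\mu^\top K=0$.

If $\mu$ has a negative entry, then $\|\mu\|_1>1$ and (12) holds. So assume $\mu\ge0$.

If $g_a(q^\circ)=0$, then $q^\circ$ minimizes $g_a$, and hence $K_a=0$. If $g_a(q^\circ)>0$, then $K_a\eta<0$, where $\eta$ is the direction given by nondegeneracy. Since $\mu^\top K\eta=0$, it follows that
$$\mu_a>0\ \Longrightarrow\ g_a(q^\circ)=0\ \text{ and }\ K_a=0 .$$

Suppose that $\zeta_a=0$ whenever $\mu_a=0$. Then $\zeta^\top K=0$, so $\mu^\top=\zeta^\top J=-(\zeta^\top\mathbf 1)\,c^\top$. Both $\mu$ and $c$ sum to one, so $c=\mu$. This gives $c\ge0$ and $c_ag_a(q^\circ)=0$ for all $a$, contrary to Step 1.

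Hence some $a$ has $\mu_a=0$ and $\zeta_a\ne0$. At $s=s(\omega)$ we obtain
$$\|\Gamma(s)\|_1\ \ge\ |\Gamma_a(s)|+\operatorname{Re}\sum_{b\ne a}\Gamma_b(s)\ =\ |\zeta_a|\,\omega/\alpha+1+O(\omega^2),$$
which proves (12).

We have $|1+s(\omega)|^2=1+O(\omega^2)$ and $\cos(\omega/2)=1+O(\omega^2)$. We can therefore fix a large prime $N\ge3$, put $\omega=2\pi/N$ and $s=s(\omega)$, and find $\gamma_0<1$ such that every $\gamma\in(\gamma_0,1)$ satisfies
$$\gamma^3\cos(\omega/2)\,\|\Gamma(s)\|_1>|1+s|^2. \tag{13}$$
We also require that no eigenvalue of $I+\alpha J$, other than $1$, be an $N$th root of unity. This excludes at most $n$ primes.

Fix such a $\gamma$. Choose integers $j_a$ so that each nonzero $\Gamma_a(s)e^{i\omega j_a}$ has argument in $[-\omega/2,\omega/2]$. By (13), the number
$$\lambda:=\frac{\gamma^3}{(1+s)^2}\sum_a\Gamma_a(s)e^{i\omega j_a}$$
has modulus greater than one. Fix an integer $M\ge1$ with $\gamma|\lambda|^M>2|1+s|$.

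**Step 3: the exact response to a small periodic input.** For a real scalar or vector sequence $X$ of period $N$, write $\bar X$ for its mean and
$$\hat X:=\frac1N\sum_{k=0}^{N-1}X_ke^{-i\omega k}$$
for its first harmonic. Norms of sequences are supremum norms.

We claim that, for every sufficiently small $N$-periodic sequence $y_k\in\mathbb R^n$ with mean zero, there are $b\in\mathbb R^n$ and an $N$-periodic solution of
$$q_{k+1}=q_k+\alpha\big(b+y_k+F(q_k)\big) \tag{14}$$
such that the sequence $X_k:=v(q_k)$ satisfies
$$\|X-\bar X\|=O(\|y\|),\qquad \hat X=\Gamma(s)^\top\hat y+o(\|y\|). \tag{15}$$

To see this, write $F(q^\circ+h)=F(q^\circ)+Jh+r(h)$, where $r$ is continuous and $r(h)=o(\|h\|)$. On the space of $N$-periodic sequences with mean zero, define
$$(Dh)_k=(h_{k+1}-h_k)/\alpha-Jh_k.$$
On the Fourier mode $z^k$, with $z^N=1$ and $z\ne1$, this map acts as the matrix $\frac{z-1}{\alpha}I-J$. It is therefore invertible by the choice of $N$.

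For small $y$, the continuous map
$$h\mapsto D^{-1}\big(y+r(h)-\overline{r(h)}\big)$$
sends the closed ball of radius $2\|D^{-1}\|\|y\|$ into itself. By Brouwer's theorem it has a fixed point $h$, and this fixed point satisfies $h=D^{-1}y+o(\|y\|)$. Then $q_k=q^\circ+h_k$ solves (14) with $b=-F(q^\circ)-\overline{r(h)}$. Finally,
$$X_k=v(q^\circ)+c^\top h_k+o(\|y\|),\qquad \hat h=(sI-J)^{-1}\hat y+o(\|y\|),$$
which gives (15).

**Step 4: the MDP.** We use $3M+1$ *nodes*: one source, and a buffer, a relay and an amplifier for each stage $\ell=1,\dots,M$. The states are the pairs $(\nu,j)$, where $\nu$ is a node and $j\in\mathbb Z_N$. Rewards do not depend on $j$. An action that *leads to $\nu'$ with shift $j'$* moves $(\nu,j)$ to $(\nu',j+j')$. The shift is zero unless stated otherwise.

We give each node an $N$-periodic sequence of rows $q^\nu_k$ and set $Q_k(\nu,j)=q^\nu_{k+j}$. By symmetry, it is enough to verify (1) at the states with $j=0$. We call $v(q_k^\nu)$ the *signal* of the node.

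For small $\epsilon>0$, the source has signal $X^0_k=\epsilon\cos\omega k$ and rows $(X^0_k-v(0))\mathbf 1$. Its rewards and transitions are chosen last. Given the signal $X^{\ell-1}$, we build stage $\ell$ as follows.

*Buffer.* All actions have reward $0$ and lead to the node with signal $X^{\ell-1}$. The rows are $(Y_k-v(0))\mathbf 1$, where $Y$ is the unique periodic solution of
$$Y_{k+1}=Y_k+\alpha(\gamma X^{\ell-1}_k-Y_k).$$
All actions are greedy, so the slack vanishes and (1) holds.

*Relay.* Action $a$ has reward $-G_a(p,0)$ and leads to the buffer. The rows are $p+(Z_k-v(p))\mathbf 1$, where $Z$ is the unique periodic solution of
$$Z_{k+1}=Z_k+\alpha(\gamma Y_k-Z_k).$$
By (5), the slack equals $G_a(p,0)$ at all times and cancels the reward, so (1) holds. Moreover, $\hat Z=\gamma^2(1+s)^{-2}\hat X^{\ell-1}$.

*Amplifier.* Action $a$ leads to the relay with shift $j_a$. Apply Step 3 to the input with coordinates $y_{k,a}=\gamma(Z_{k+j_a}-\bar Z)$. Take the resulting $q_k$ as the rows, and give action $a$ the reward $b_a-\gamma\bar Z$. By (5), the slack is $g_a(q_k)$, so (1) is exactly (14). Let $X^\ell$ be the signal of this node.

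The number of stages is fixed and $\hat X^0=\epsilon/2$. Induction using (15) shows that the construction is possible for all small $\epsilon$, with
$$\|X^\ell-\bar X^\ell\|=O(\epsilon),\qquad \hat X^\ell=\lambda^\ell\epsilon/2+o(\epsilon).$$
By the choice of $M$, we can fix $\epsilon$ so small that
$$\theta:=\frac{\epsilon(1+s)}{\gamma\hat X^M}$$
has modulus at most one.

It remains to close the loop. Give every action of the source the reward $-\gamma\bar X^M$, and let it lead to the last amplifier with a random shift $j\in\mathbb Z_N$ of probability
$$P_j=\frac{1+\operatorname{Re}(\theta e^{-i\omega j})}{N}.$$
These numbers are nonnegative and sum to one. They remove all higher harmonics exactly:
$$\sum_jP_jX^M_{k+j}=\bar X^M+\operatorname{Re}\big(\theta\hat X^Me^{i\omega k}\big).$$
The slack at the source is zero, so (1) there reads
$$X^0_{k+1}=X^0_k+\alpha\Big(\operatorname{Re}\big(\epsilon(1+s)e^{i\omega k}\big)-X^0_k\Big).$$
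This holds because $1+\alpha s=e^{i\omega}$. We have constructed a periodic orbit on which the largest entry at the state $(\text{source},0)$ is $\epsilon\cos\omega k-v(0)$. This proves the first assertion.

**Step 5: strict pairs.** Let $g_0>0$ be the infimum of $G_2(q,0)$ over all rows with $\operatorname{gap}_2(q)\ge\alpha\gamma\epsilon/4$. Choose $0<r_0<\min\{\gamma\epsilon/4,\,g_0/N\}$.

Add a state $o$ with any initial row. Its action $1$ has reward $r_0$ and leads to $(\text{source},0)$. Its other actions have reward $0$ and lead to a uniformly random source state. The orbit on the old states is unchanged. All source states have the same optimal value by symmetry, so action $1$ is the unique optimal action at $o$.

Suppose that action $1$ is greedy at $o$ for all large $k$. Then $d_k:=Q_k(o,1)-Q_k(o,2)\ge0$ is the gap of action $2$, and
$$d_{k+1}=d_k+\alpha\big(r_0+\gamma\epsilon\cos\omega k-G_2(Q_k(o),0)\big).$$
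Each period contains a time $k$ with $\cos\omega k\le-\tfrac12$. At that time, $d_{k+1}\ge0$ forces $d_k\ge\alpha\gamma\epsilon/4$, and so $G_2(Q_k(o),0)\ge g_0$. Summing over a period gives
$$d_{k+N}\le d_k-\alpha(g_0-Nr_0)$$
for all large $k$. This contradicts $d_k\ge0$. ∎

### A.4 Proof of Theorem 3.4

Let $C=\sup|v-\max|$ and $\underline\alpha=\min_{x,a}\alpha(x,a)$. Write
$$U_k(x)=v(Q_k(x)),\qquad E_k=V^*-U_k,\qquad \rho_k=\max_x\,(U_k(x)-V^*(x))^+,$$
and
$$\delta_k(x,a):=R(x,a)+\gamma\,\mathbb E_{\mathbb P}U_k(x')-U_k(x)=-\Delta(x,a)+E_k(x)-\gamma\,\mathbb E_{\mathbb P}E_k(x'). \tag{16}$$
All these r.v.s are integrable, by induction on $k$ and the Lipschitz continuity of $v$.

**Step 1: the slack does not change the hidden value.** Fix $k$ and $x$. Let $q=Q_k(x)$ and $\alpha_a=\alpha(x,a)$. Let $g_a(\cdot)=\mathbb E_{\mathbb P}G_a(\cdot,Q_k(x'))$, with the next rows held fixed, and put $h_a=\alpha_ag_a(q)\ge0$. We claim that
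$$v(q+h)=v(q). \tag{17}$$

Fix $t\in(0,1)$. Move from $q$ to $q+th$ by raising one coordinate at a time, in nondecreasing order of $h_a$. While a coordinate $a$ with $h_a>0$ is being raised, the total displacement from $q$ is nonnegative and has norm at most $th_a$. By (6), throughout this segment,
$$g_a\ge g_a(q)(1-tL\alpha_a)>0 .$$
By complementarity, $v$ is constant on the segment. Thus $v(q+th)=v(q)$, and letting $t\uparrow1$ proves (17).

**Step 2: overestimation decays geometrically.** By (8) and (9),
$$Q_{k+1}(x)\le q+h+\big(\max_a\alpha_a\delta_k(x,a)\big)\mathbf 1 .$$
Monotonicity of $v$, together with (5) and (17), gives $U_{k+1}(x)\le U_k(x)+\max_a\alpha_a\delta_k(x,a)$. By (16) and $\Delta\ge0$,
$$U_{k+1}(x)-V^*(x)\le\max_a\big[(1-\alpha_a)(U_k(x)-V^*(x))+\alpha_a\gamma\rho_k\big]\le\big(1-\underline\alpha(1-\gamma)\big)\rho_k .$$
Consequently, almost surely,
$$\sum_k\rho_k\le\frac{\rho_0}{\underline\alpha(1-\gamma)},\qquad Q_k(x,a)\le V^*(x)+\rho_0+C. \tag{18}$$

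**Step 3: underestimation is summable.** Let
$$B=\max_{x,a}\big(V^*(x)+\rho_0+C-Q_0(x,a)\big)\ge0 .$$
Let $\pi$ be a deterministic optimal policy, with transition matrix $P^\pi$. Sum (8) at the pairs $(x,\pi(x))$ over $k<T$ and take expectations. By (9), (16) and (18),
$$(I-\gamma P^\pi)\sum_{k<T}\mathbb E\,E_k\le (B/\underline\alpha)\,\mathbf 1 .$$
The matrix $(I-\gamma P^\pi)^{-1}$ is nonnegative, with row sums $1/(1-\gamma)$. Also, $|E_k(x)|\le E_k(x)+2\rho_k$. Hence
$$\sum_k\mathbb E\,|E_k(x)|\le\frac{B+2\rho_0}{\underline\alpha(1-\gamma)}.$$
This proves part 1. By (16), it also shows that
$$\sum_k\mathbb E\,|\delta_k(x,a)+\Delta(x,a)|<\infty. \tag{19}$$

**Step 4: the entries.** Suppose that $a$ is optimal at $x$. By (9),
$$Q_k(x,a)-\alpha(x,a)\sum_{j<k}\delta_j(x,a)$$
is a submartingale. By (18) and (19), it is bounded above by an integrable r.v., so it converges a.s. to a finite limit. By (19) again, so does $Q_k(x,a)$. Let $\hat V(x)$ be the largest of these limits over the optimal actions at $x$.

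Now let $a$ be suboptimal, and write $M_k=\max Q_k(x)$. Raising coordinate $a$ of a row to the maximum makes its slack vanish, so (6) gives $G_a\le L\operatorname{gap}_a$. Therefore
$$Q_{k+1}(x,a)\le(1-\alpha_aL)\,Q_k(x,a)+\alpha_aL\,M_k+\alpha_a\delta_k(x,a). \tag{20}$$
Here $\alpha_aL\le1$, and $\delta_k(x,a)\to-\Delta(x,a)<0$ a.s. by (19). So, for some $\varepsilon>0$ and all large $k$, every suboptimal entry at time $k+1$ is at most $M_k-\varepsilon$. It follows that
$$\hat V(x)\le\liminf_k M_k\le\limsup_k M_k\le\max\big\{\hat V(x),\ \limsup_k M_k-\varepsilon\big\}.$$
Since $M_k$ is bounded above, $M_k\to\hat V(x)$.

If $\limsup_kQ_k(x,a)=-\infty$, the remaining inequality in part 2 is trivial. Otherwise, taking upper limits in (20) gives
$$\limsup_kQ_k(x,a)\le\hat V(x)-\Delta(x,a)/L.$$
If $G\le\operatorname{gap}$, then (20) holds with $1$ in place of $L$. This proves part 2.

**Step 5: the expected gap.** By (8) and (19),
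$$\mathbb E\,Q_k(x,a)=-\alpha(x,a)\sum_{j<k}\big(\Delta(x,a)-\mathbb E\,\xi_j(x,a)\big)+O(1).$$
Moreover, $\mathbb E\,M_k=O(1)$, because $|M_k-V^*(x)|\le C+|E_k(x)|$. Subtracting proves part 3. ∎

### A.5 Proof of Corollary 3.5

If $v-\max$ is constant, the pair is complementary, and Theorem 3.4 applies with $\alpha=1/L$.

Conversely, suppose that the greedy actions are always eventually optimal at some rate. By the second assertion of Theorem 3.3, the pair is complementary. Consider the open convex set on which $a$ is the only greedy action. Strictness gives $G_b(q,0)>0$ there for all $b\ne a$, so $\partial_bv=0$. By (5), $\nabla v=e_a$ almost everywhere on this set, and $v-\max$ is constant on it.

These $n$ sets have dense union, and each has the origin in its closure. By continuity, $v-\max=v(0)$ everywhere. ∎

### A.6 Proof of Theorem 4.1

The function $t\mapsto\sum_a\varphi(q_a-t)$ is at least $1$ at $t=\max q$, is zero at $t=\max q+1$, and has negative derivative wherever it is positive. So $v$ is well defined and satisfies (5), and
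$$\max q\le v(q)<\max q+1.$$
By the implicit function theorem, $v$ is infinitely differentiable, with
$$\partial_av(q)=\frac{\varphi'(q_a-v(q))}{\sum_b\varphi'(q_b-v(q))}\ge0 .$$
In particular, $v$ is nondecreasing and Lipschitz, and the operator is infinitely differentiable.

If $G_a>0$, then $v(q)-q_a>m+1$. In that case $a$ is not greedy, and $\partial_av$ vanishes in a neighborhood of $q$. Hence (10) is a regular complementary pair. For $h\ge0$, replacing $q$ by $q+h$ lowers $v(q)-q_a$ by at most $\|h\|_\infty$, so (6) holds with $L=1$. By Theorem 3.4, $v(Q_k(x))\to V^*(x)$ and the entries of optimal actions converge.

For a suboptimal action $a$, put $d_k=v(Q_k(x))-Q_k(x,a)\ge0$. By (8) and (16),
$$d_{k+1}=\Phi(d_k)+o(1),\qquad \Phi(d):=d+\alpha\big(\Delta(x,a)-\chi(d)\big).$$
The map $\Phi$ is continuous and nondecreasing. It has a unique fixed point $d^*>m+1$, with $\Phi(d)>d$ for $d<d^*$ and $\Phi(d)<d$ for $d>d^*$. On $[d^*+1,\infty)$, the difference $d-\Phi(d)$ is bounded away from zero, so $(d_k)$ is bounded. Then
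$$\limsup d_k\le\Phi(\limsup d_k),\qquad \liminf d_k\ge\Phi(\liminf d_k),$$
which forces $d_k\to d^*$.

The iterates therefore converge to a finite table $\tilde Q$ with $v(\tilde Q(x))=V^*(x)$. Its largest entry at $x$ exceeds $V^*(x)-1$, while every suboptimal entry is below $V^*(x)-m-1$. Every suboptimal action thus has gap greater than $m$.

If $a^*$ is the only optimal action at $x$, then (10) reduces to $\varphi(\tilde Q(x,a^*)-V^*(x))=1$. Hence $\tilde Q(x,a^*)=V^*(x)$. ∎
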